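# Keeping Few Machines Busy at Every Instant: A Tight Bound for Unit-Demand Interval Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs with fixed time intervals and unit demands must be assigned to machines of capacity $g$, and a job may never change its machine. If the jobs active at some instant would fill $x$ machines, then at least $x$ machines are busy at that instant. We ask how close one schedule can come to this bound at all instants simultaneously.

The worst-case answer, for every $g\ge2$, is $x+\Theta(\sqrt{x\log x})$. A polynomial-time algorithm achieves this at every instant with $x\ge 2$, with no dependence on $g$, the number of jobs or their lengths. The matching lower bound holds even on average over time. The upper bound improves the boxing theorem of Buchsbaum et al. and the heavy-load bound of Buchbinder et al. We also determine the optimal trade-off, up to a constant factor, between the *work* and *span* bounds of Khandekar et al. for unit demands: a coefficient of $1+\varepsilon$ on the work requires a coefficient of $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ on the span. For arbitrary demands we give schedules that at every instant are asymptotically within a factor of $1.692$ of an optimal repacking of the active jobs.

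## 1 Introduction

Busy-time scheduling models clusters in which a machine consumes power whenever it runs at least one job. The usual objective adds up this consumption over time. Here we study the consumption at each instant.

We use the model of Khandekar, Schieber, Shachnai and Tamir [7]. Each of $n$ jobs $J$ has a release time $r(J)$, a due date $d(J)$, a length $p(J)>0$ and a demand $0<R(J)\le g$. Except in Theorem 1.4, all jobs are *interval jobs*: $J$ is *active* exactly during $I(J)=[r(J),d(J))$. A schedule assigns each job to one machine so that the active jobs of a machine always have total demand at most $g$. The supply of machines is unlimited, and a machine is *busy* when one of its jobs is active.

Let $M_t$ be the number of busy machines at time $t$. The *load* $x_t$ is the total demand of the jobs active at $t$, divided by $g$. Every schedule has $M_t\ge x_t$, and we call $M_t-x_t$ its *excess* at $t$.

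Two of the special cases in [7] are analyzed one instant at a time. Laminar instances with unit demands have a schedule with $M_t=\lceil x_t\rceil$ for all $t$. For proper instances, a greedy schedule is within a factor of 2 of the optimum at every $t$. This suggests the question that we answer: *on general instances, how small can the excess be kept at all instants simultaneously?*

### 1.1 Applications

**Time-varying energy prices.** If a busy machine costs $\pi(t)\ge0$ per unit of time, a schedule costs $\int\pi(t)M_t\,dt$. A bound on every $M_t$ bounds this cost for all price curves at once, so the prices need not be known when the jobs are placed. It also bounds the peak power.

**The value of migration.** If unit-demand jobs could move between machines, $\lceil x_t\rceil$ machines would suffice at time $t$. Up to rounding, the excess is therefore the price of forbidding migration.

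**Optical line networks.** In the grooming application of [6, 7], time is position along the line, and $M_t$ counts the add-drop multiplexers at a node. Our bounds control the hardware at each individual node.

### 1.2 Related Work

Minimizing the total busy time is NP-hard for unit-demand interval jobs, even when $g=2$ [10]. Flammini et al. [6] gave a 4-approximation. The algorithms of Alicherry and Bhatia [1] and of Kumar and Rudra [8] give a 2-approximation (see [4]), and their method yields $M_t\le2\lceil x_t\rceil$. Kumar and Rudra also showed that, for fixed $g$, the ratio tends to 1 as the average load grows. Recently, Chen [5] obtained a PTAS for every fixed $g$.

For jobs with time windows and arbitrary demands, Khandekar et al. [7] compute a schedule of total busy time at most $\mathrm{OPT}_\infty+4w/g$. Here $w=\sum_J R(J)p(J)$ is the total work, and $\mathrm{OPT}_\infty$ is the optimum for unbounded capacity. For unit demands, Chang et al. [4] reduced the coefficient 4 to 2.

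Two earlier results are closest to ours.

The first is the *boxing theorem* of Buchsbaum et al. [3], proved for dynamic storage allocation. In our notation, for unit demands and a given $\varepsilon$, it provides a schedule with
$$M_t\le(1+4\varepsilon)x_t+O\big(\varepsilon^{-2}\log g\,\log(1/\varepsilon)\big)\quad\text{for all }t.$$
The best choice of $\varepsilon$ gives an excess of order $x^{2/3}$, times factors that grow with $x$ and $g$.

The second is due to Buchbinder et al. [2]. Let $\mu$ be the ratio between the largest and smallest job lengths. For unit demands and average load $x\ge1$, they bound the *time average* of the excess by $O(\sqrt{x\log(2\mu)})$. Their lower bound of this order is for online algorithms. For arbitrary demands they approach the ratio $\Pi_\infty\approx1.691$ of the Harmonic algorithm [9], with an additive term that depends on $\mu$. Without that dependence, their asymptotic ratio is $2\Pi_\infty$.

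We borrow several tools. The covers of Observation 1.5 come from [1, 2, 8]. Cutting a clique into strips by release times and due dates, and boxing jobs repeatedly by size, are ideas of [3]. Placing short jobs in the free slots of longer-running machines, within a hierarchy of time cells, also appears in [5]. The new ingredients are a way to keep rounding losses from accumulating across the hierarchy, and the lower bound.

### 1.3 Our Results

Logarithms are to base 2, and the constants in $O(\cdot)$ are absolute. For unit demands, $g$ is a positive integer. Our main result is the following pair of theorems.

**Theorem 1.1** *There is a polynomial-time algorithm that, given interval jobs with unit demands, outputs a schedule in which, for all $t$,*
$$M_t\le x_t+O\Big(\sqrt{(x_t+1)\,\log\big(2\min\{x_t+1,\mu\}\big)}\Big).$$

Write $\mathtt{span}$ for the length of the union of the job intervals. For interval jobs it equals $\mathrm{OPT}_\infty$.

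**Theorem 1.2** *For every integer $g\ge2$ and all reals $X,L\ge2$, there is a nonempty instance of unit-demand interval jobs, with $\mu\le L$ and $x_t\le X$ for all $t$, on which every schedule has total busy time at least*
$$\frac wg+\frac1{250}\sqrt{X\log\min\{X,L\}}\cdot\mathtt{span}.$$
*In particular, every schedule has excess at least $\frac1{250}\sqrt{X\log\min\{X,L\}}$ at some instant.*

Thus the worst-case excess is $\Theta(\sqrt{x\log\min\{x,\mu\}})$, whether it is measured at every instant or on average. The instance classes of [7] compare as follows, for unit demands, $g\ge2$ and load at most $x$, where $x\ge2$.

| Instances | Worst-case excess |
|---|---|
| laminar | less than 1 [7] |
| proper | at most 2 |
| clique | $\Theta(\sqrt x)$ |
| general | $\Theta(\sqrt{x\log x})$ |

For the second row, cut the jobs into consecutive groups of $g$ in order of release. The active jobs are always consecutive in this order, so at most two busy machines are not full. The third row follows from Lemma 2.1 and the remark that ends Section 3.

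Next, we allow arbitrary demands. Let $\mathrm{bp}_t$ be the minimum number of machines into which the jobs active at $t$ can be packed.

**Theorem 1.3** *For interval jobs with arbitrary demands, the following schedules can be computed in polynomial time.*

*(i) A schedule with $M_t\le2x_t+O\big(\sqrt{(x_t+1)\log(x_t+2)}\big)$ for all $t$. The coefficient 2 becomes 1 if every demand has the form $g/2^i$ for an integer $i\ge0$.*

*(ii) For any fixed $\varepsilon\in(0,1]$, a schedule with $M_t\le(\Pi_\infty+\varepsilon)\,\mathrm{bp}_t+O(\varepsilon^{-2}\log(2/\varepsilon))$ for all $t$.*

Identical jobs of demand slightly above $g/2$ show that the coefficient 2 in (i) is optimal. We do not know whether $\Pi_\infty$ is optimal in (ii).

Finally, we return to real-time scheduling, where $J$ may run non-preemptively in any subinterval of length $p(J)$ of $[r(J),d(J))$.

**Theorem 1.4** *For real-time scheduling with unit demands, one can compute in polynomial time a schedule whose total busy time is, for every $\varepsilon\in(0,1]$, at most*
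$$(1+\varepsilon)\frac wg+O\big(\varepsilon^{-1}\log(2/\varepsilon)\big)\cdot\mathrm{OPT}_\infty .$$
*For every $g\ge2$, the order of the second coefficient is optimal as $\varepsilon\to0$, even for interval jobs and unlimited running time. For arbitrary demands, the upper bound holds with $2+\varepsilon$ in place of $1+\varepsilon$.*

These guarantees are aimed at heavy load. They do not improve the absolute approximation ratios for total busy time.

**Organization:** Section 1.4 collects notation and a covering fact. Sections 2 and 3 contain the upper and lower bounds for unit demands. Section 4 treats arbitrary demands, and Section 5 treats time windows.

### 1.4 Preliminaries

For a family $\mathcal A$ of jobs or intervals, $N_t(\mathcal A)$ is the number of members containing $t$. A *clique* is a family with a common point, and a *track* is a family of pairwise disjoint intervals. A family with $N_t\le k$ for all $t$ can be split greedily into $k$ tracks.

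**Observation 1.5** *Given a family $\mathcal A$ of intervals and an integer $f\ge0$, one can find in polynomial time a subfamily $\mathcal C$ that is a union of at most $2f$ tracks and satisfies $N_t(\mathcal C)\ge\min\{f,N_t(\mathcal A)\}$ for all $t$.*

**Proof:** Repeat the following $f$ times, or until nothing is left: move to $\mathcal C$ an inclusion-minimal subfamily having the same union as the remaining intervals. Among three intervals with a common point, one lies in the union of the other two. So a minimal subfamily covers each point at most twice, and splits into two tracks. Each round covers every point that still lies in a remaining interval. ∎

We call $\mathcal C$ an *$f$-cover* of $\mathcal A$. If an interval of $\mathcal A\setminus\mathcal C$ contains $t$, then $N_t(\mathcal C)\ge f$.

## 2 Unit Demands: Theorem 1.1

We first treat instances made of a few cliques, then instances of bounded load, and finally all instances.

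### 2.1 Instances Made of Few Cliques

A *grouping* is a partition of the jobs into groups of at most $g$ jobs each. A group is busy when it has an active job.

**Lemma 2.1** *For a clique $\mathcal A$, one can find in polynomial time a grouping in which at most $x+2+2\sqrt{2x}$ groups are busy at any time $t$, where $x=N_t(\mathcal A)/g$.*

**Proof:** For $k=1,2,\dots$, remove the set $E_k$ of the $kg$ remaining jobs with the earliest release times. Then remove the set $F_k$ of the $kg$ remaining jobs with the latest due dates. If too few jobs remain, take them all. Sort each $E_k$ by non-increasing due date and each $F_k$ by non-decreasing release time. Cut each sorted list into consecutive groups of $g$ jobs, the last possibly smaller.

Call a group *partial* at $t$ if it has between 1 and $g-1$ active jobs. At most $x$ busy groups are not partial, so it suffices to count the partial ones.

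Let $t_0$ be a common point of the jobs, and suppose that $t\ge t_0$. A job is then active exactly when its due date exceeds $t$. Let $k$ be the smallest index such that $F_k$ has fewer than $kg$ active jobs. No job removed after $F_k$ is active, and no group of $F_1,\dots,F_{k-1}$ is partial. In each of $E_1,\dots,E_k$ the active jobs form a prefix of the list, so each contributes at most one partial group. The set $F_k$ has at most $k$ groups. Hence at most $2k$ groups are partial.

All jobs of $F_1,\dots,F_{k-1}$ are active, so $x\ge k(k-1)/2$, and therefore $k\le1+\sqrt{2x}$. For $t<t_0$, exchange the roles of the sets $E_j$ and $F_j$. ∎

**Lemma 2.2** *Let $q$ be a positive integer, and suppose that either*

*(a) every job of $\mathcal A$ contains a point of a given set of fewer than $2^q$ points, or*

*(b) $q=4(\lfloor\log\mu\rfloor+1)$, and the length ratio of $\mathcal A$ is at most $\mu$.*

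*Then one can find in polynomial time a grouping in which at most $x+2q+2\sqrt{2qx}$ groups are busy at any time $t$, where $x=N_t(\mathcal A)/g$.*

**Proof:** We partition $\mathcal A$ into cliques so that at most $q$ of them have an active job at any time. The bound then follows by applying Lemma 2.1 to each clique and summing, using the Cauchy–Schwarz inequality.

In case (a), the jobs containing a median point form one clique. Every other job lies entirely on one side of this point, and each side has fewer than $2^{q-1}$ of the given points. Recurse on both sides. At any time, at most one clique from each depth of the recursion has an active job.

In case (b), divide the jobs into $\lfloor\log\mu\rfloor+1$ classes, each with lengths in a range $[\lambda,2\lambda)$. Assign each job to an integer multiple of $\lambda$ that it contains. The jobs of a class that are assigned to one point form a clique. A job active at $t$ is assigned to a point of $(t-2\lambda,t+2\lambda)$, and this range contains at most four multiples of $\lambda$. ∎

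### 2.2 Instances of Bounded Load

Throughout this subsection, $m$ is a positive integer and $x_t\le m$ for all $t$. Put
$$q=\lceil\log(2m)\rceil,\qquad \Delta=2q+2\sqrt{2q(m+1)}.$$

**Theorem 2.3** *One can compute in polynomial time a schedule with $M_t\le x_t+4(\Delta+2)$ for all $t$.*

We may assume that the $2n$ endpoints are $1,\dots,2n$. To arrange this, sort the endpoints, placing due dates before release times in ties, and replace them by their ranks. Every old set of simultaneously active jobs is also the active set at some new time. Every new active set is contained in an old one. Hence the load bound is preserved, and the conclusion transfers back to the original instance.

**The cells.** We build successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$ of $[\frac12,2n+\frac12)$ into half-open *cells* with half-integer boundaries. The partition $\mathcal P_0$ has a single cell.

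A job *crosses* a cell $U$ if exactly one of its endpoints lies in $U$. Such a job is active at a boundary of $U$, so at most $2mg$ jobs cross $U$.

To obtain $\mathcal P_{i+1}$, leave unchanged each cell of $\mathcal P_i$ that contains only one integer. Cut every other cell $U$ at between 1 and $2m-1$ half-integers, so that each piece contains an endpoint of at most $g$ jobs crossing $U$. For instance, cut after every $g$-th such endpoint unless it is the last one, and make one arbitrary cut if this produces none. After at most $2n$ rounds, every cell contains one integer.

The *depth* of a job is the largest $i$ such that the job lies inside a cell of $\mathcal P_i$. That cell is its *home*. A job contains one of the at most $2m-1<2^q$ points at which its home is cut.

**Observation 2.4** *Let $Z\in\mathcal P_{i+2}$. Among the jobs of depth at most $i$ that meet $Z$, all but at most $g$ contain $Z$.*

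**Proof:** A job that meets $Z$ without containing it has an endpoint in $Z$. Let $U$ be the cell of $\mathcal P_{i+1}$ containing $Z$. A job of depth at most $i$ does not lie inside $U$, so the job crosses $U$. The bound now follows from the way $U$ was cut. If $U$ was not cut, it contains only one endpoint. ∎

The *stretched interval* of a job of depth $i$ is the union of the cells of $\mathcal P_{i+2}$ that the job meets. It contains the job and lies inside the job's home. Let $N_t^*$ count stretched intervals. By Observation 2.4, any set $\mathcal A$ of jobs of equal depth satisfies
$$N^*_t(\mathcal A)\le N_t(\mathcal A)+g\le(m+1)g. \tag{1}$$

**The algorithm.** We run the following procedure twice, on separate sets of machines: once for the even depths and once for the odd depths. When a machine is opened, it receives an *on-period* that never changes. All its jobs will lie inside this period.

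> **Algorithm Refill.** Consider the depths $i$ of the chosen parity in increasing order. For each cell $V\in\mathcal P_i$, let $\mathcal A$ be the set of jobs of depth $i$ with home $V$, and do the following.
>
> (i) For each machine $Q$ that is on throughout $V$, let $n_Q$ be the number of jobs already assigned to $Q$ that meet $V$. Give $Q$ exactly $\max\{0,g-n_Q\}$ *slots*. Let $F$ be the total number of slots.
>
> (ii) Find an $\lfloor F/2\rfloor$-cover $\mathcal C$ of the stretched intervals of $\mathcal A$. Assign each of its tracks to a different slot.
>
> (iii) Apply Lemma 2.2(a) to the stretched intervals of $\mathcal A\setminus\mathcal C$. Open a new machine for each group. Its on-period is the union of the stretched intervals in the group.

The schedule is feasible. Step (ii) adds to a machine at most as many tracks as it has slots, all inside $V$. Step (iii) puts at most $g$ jobs on a new machine. The running time is polynomial.

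Each depth can create about $\Delta$ machines' worth of unused capacity, and the number of depths is not bounded in terms of $m$. The point of step (ii) is that new machines appear only at times when about half of the unused capacity has just been filled. The next lemma makes this precise.

At any stage of a run, let $O_t$ be the number of machines that are on at $t$. Let $S_t$ be the number of jobs assigned so far in this run that are active at $t$. Define the *waste* $W_t=gO_t-S_t$.

**Lemma 2.5** *After each cell is processed, $W_t\le2g(\Delta+2)$ for all $t$.*

**Proof:** Initially $W_t=0$. Processing $V\in\mathcal P_i$ changes nothing outside $V$, so fix $t\in V$. Let $O_t,S_t,W_t$ denote the values before $V$ is processed, and let $W_t'$ be the waste afterwards.

Jobs and on-periods from other cells of $\mathcal P_i$ do not meet $V$. All other earlier jobs and machines come from depths at most $i-2$. This has two consequences.

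First, the on-periods of those machines are unions of cells of $\mathcal P_i$. So the $O_t$ machines that are on at $t$ are exactly those considered in step (i).

Second, by Observation 2.4, all but at most $g$ of the earlier jobs that meet $V$ are active at $t$. So $\sum_Qn_Q\le S_t+g$.

Together these give $F\ge gO_t-S_t-g=W_t-g$, and hence
$$\lfloor F/2\rfloor\ge W_t/2-g. \tag{2}$$

If no stretched interval of $\mathcal A\setminus\mathcal C$ contains $t$, then no new machine is on at $t$, and $W'_t\le W_t$.

Otherwise, the cover property gives $N_t^*(\mathcal C)\ge\lfloor F/2\rfloor$. By Lemma 2.2 and (1), at most $N_t^*(\mathcal A\setminus\mathcal C)/g+\Delta$ new machines are on at $t$. The number of assigned active jobs grows by $N_t(\mathcal A)\ge N_t^*(\mathcal A)-g$. Therefore
$$
\begin{aligned}
W_t'&\le W_t+N_t^*(\mathcal A\setminus\mathcal C)+g\Delta-N_t^*(\mathcal A)+g\\
&=W_t-N^*_t(\mathcal C)+g(\Delta+1)\\
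&\le W_t/2+g(\Delta+2),
\end{aligned}
$$
where the last step uses (2). In both cases, the bound $W_t\le2g(\Delta+2)$ is preserved. ∎

**Proof of Theorem 2.3:** A machine is busy only when it is on. At the end of each run, Lemma 2.5 gives $O_t\le S_t/g+2(\Delta+2)$. The two values of $S_t$ add up to $gx_t$. ∎

### 2.3 General Instances

**Proof of Theorem 1.1:** Suppose first that the load never exceeds an integer $m\ge1$. If $\mu\le m$, apply Lemma 2.2(b) and give each group its own machine. Otherwise apply Theorem 2.3. In both cases, the excess at every instant is
$$O\Big(\sqrt{m\log(2\min\{m,\mu\})}\Big). \tag{3}$$

For a general instance, define layers $\mathcal A_0,\mathcal A_1,\dots$, where $\mathcal A_j$ is a $(2^jg)$-cover of the jobs not in earlier layers. There are $O(\log(2n))$ nonempty layers. Layer $j$ has load at most $2^{j+1}$. Schedule it on its own machines, using (3) with $m=2^{j+1}$.

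Fix $t$ and put $y=x_t+1$. If layer $j$ has a job active at $t$, then $N_t(\mathcal A_{j'})\ge2^{j'}g$ for every $j'<j$. Thus $x_t\ge2^j-1$, that is, $2^j\le y$. Layers with no active job have no busy machine. The total excess at $t$ is therefore at most
$$\sum_{j:\,2^j\le y}O\Big(\sqrt{2^{j+1}\log(2\min\{2y,\mu\})}\Big)=O\Big(\sqrt{y\log(2\min\{y,\mu\})}\Big).\qquad∎$$

We record a form of the bound that is convenient for summing.

**Corollary 2.6** *The schedule of Theorem 1.1 satisfies $M_t\le(1+\varepsilon)x_t+O(\varepsilon^{-1}\log(2/\varepsilon))$ for all $t$ and all $\varepsilon\in(0,1]$.*

**Proof:** The excess is at most $C\sqrt{y\log(2y)}$, where $y=x_t+1$ and $C\ge1$ is a constant. For $\delta\in(0,1]$ we have $\log(2y)=\log(2\delta^2y)+2\log(1/\delta)\le2\delta^2y+2\log(1/\delta)$. Hence
$$\sqrt{y\log(2y)}\le\sqrt2\,\delta y+\sqrt{2y\log(1/\delta)}\le2\delta y+\delta^{-1}\log(1/\delta).$$
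Take $\delta=\varepsilon/(2C)$. ∎

## 3 The Lower Bound: Theorem 1.2

We superimpose cliques at $k$ different time scales, each of which forces some unused capacity. The difficulty is that short jobs might fill the capacity left unused by long jobs. We prevent this by keeping all release times far from all due dates, using one pattern for all scales.

Let $1\le k\le u$ be integers, to be fixed later. Put $s=2^u$ and $h=\lfloor g/2\rfloor$. Divide the horizon $[0,4s^2)$ into $s$ *periods* of length $4s$. The first quarter of each period is a *release zone*, and the third quarter is a *due zone*.

For each *level* $i=1,\dots,k$, divide the horizon into $s/2^i$ *blocks* of $2^i$ consecutive periods. In each block, take all intervals $[a,b)$ such that

- $a$ is a multiple of $2^i$ in a release zone of the first half of the block, and
- $b$ is a multiple of $2^i$ in a due zone of the second half of the block.

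Each half has $2^{i-1}$ periods, and each zone contains $s/2^i$ multiples of $2^i$. So there are $s/2$ choices for $a$ and $s/2$ choices for $b$.

For each of these intervals, create $h$ identical unit-demand jobs, and give each of them *weight* $2^i$. Every level has total weight $(s/2^i)(hs^2/4)2^i=hs^3/4$. Only one block of each level contains a given time, so
$$x_t\le ks^2/8\quad\text{for all }t. \tag{4}$$
All lengths lie between $5s$ and $4s\cdot2^k$, so $\mu\le2^k$.

**Observation 3.1** *(a) Two disjoint jobs are separated by a gap of length at least $s$.*

*(b) Let $I$ and $I'$ be intervals of levels $i\ge i'$. Unless $i=i'$ and $I=I'$, their release times or their due dates differ by at least $2^i$.*

**Proof:** Part (a) holds because the last quarter of a period lies between any due zone and the next release zone.

For (b), if $i=i'$ then all four endpoints are multiples of $2^i$. If $i>i'$, then $I'$ lies within one half of a level-$i$ block, whereas the endpoints of $I$ lie in different halves of such a block. So the two release times, or the two due dates, lie in different periods. They then differ by more than $3s\ge2^i$. ∎

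Fix any schedule. Splitting machines if necessary, we may assume that each is busy during a single interval. For a machine busy during $[a,b)$, define its *unused capacity* to be $g(b-a)$ minus the total length of its jobs.

**Lemma 3.2** *The total weight of the jobs on a machine is at most three times its unused capacity.*

**Proof:** Split the jobs of the machine into $g$ tracks, some possibly empty. The unused capacity $U$ is the sum, over the tracks, of their idle times in $[a,b)$. Call a job $J$ of level $i$ *snug* if $r(J)-a<2^i$ and $b-d(J)<2^i$.

*Jobs that are not snug.* By Observation 3.1(a), a track with $c\ge2$ jobs is idle for at least $(c-1)s\ge cs/2$. This is at least half the weight of its jobs, since no weight exceeds $s$. A track consisting of one job that is not snug is idle for at least the weight of that job. So the jobs that are not snug weigh at most $2U$ in total.

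*Snug jobs.* Suppose that there is a snug job, with interval $I$ and level $i$. By Observation 3.1(b), any two snug jobs have the same level and the same interval. So the snug jobs are among the $h$ copies of $I$, and they weigh at most $h2^i$.

At least $g-h\ge h$ tracks contain no copy of $I$. We claim that each of them is idle for at least $2^i$. An empty track is idle for $b-a\ge s\ge 2^i$, and a track with two or more jobs is idle for at least $s$. Consider a track with a single job, whose interval is $I'\ne I$. By Observation 3.1(b), $I'$ differs from $I$ by at least $2^i$ at one end, say in its release time. Since $I$ starts before $a+2^i$ and $I'$ does not start before $a$, the later of the two must be $I'$. So $I'$ starts no earlier than $a+2^i$. The case of due dates is symmetric.

Thus $U\ge h2^i$, and the snug jobs weigh at most $U$. ∎

**Proof of Theorem 1.2:** Sum Lemma 3.2 over the machines. The total weight is $khs^3/4$. Also, $h/g\ge1/3$ and $\mathtt{span}\le4s^2$. Hence
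$$\text{total busy time}-\frac wg\ \ge\ \frac{khs^3}{12g}\ \ge\ \frac{ks^3}{36}\ \ge\ \frac{ks}{144}\cdot\mathtt{span}. \tag{5}$$

Now set $k=\lfloor\min\{\log L,\frac13\log(8X)\}\rfloor$. Then $k\ge1$, $\mu\le 2^k\le L$, and $k\ge\frac16\log\min\{X,L\}$. Let $u$ be the largest integer with $k4^u\le8X$. Since $k4^k\le8^k\le8X$, we have $u\ge k$, as required. By (4), $x_t\le X$ for all $t$.

The maximality of $u$ gives $ks^2>2X$, so
$$ks>\sqrt{2kX}\ge\sqrt{\tfrac13X\log\min\{X,L\}}.$$
As $144\sqrt3<250$, the first assertion follows from (5). The left side of (5) is the integral of the excess over the union of the jobs, which gives the second assertion. ∎

**Remark.** For $L=2$ we have $k=1$, and the instance consists of disjoint translates of one clique. A schedule for this clique can be repeated on every translate. Hence the clique alone forces an excess of $\Omega(\sqrt X)$.

## 4 Arbitrary Demands: Theorem 1.3

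Call $\rho(J)=R(J)/g$ the *size* of $J$. For an integer $K\ge1$, let
$$Z_K=\{1/k:\ 1\le k<2K\}\ \cup\ \{2^{-i}/k:\ i\ge1,\ K\le k<2K\},$$
where $i$ and $k$ are integers. Round each size $\rho$ up to the nearest element $\hat\rho$ of $Z_K$. Let $\hat x_t$ be the total rounded size of the jobs active at $t$.

**Lemma 4.1** *For fixed $K$, one can compute in polynomial time a schedule with $M_t\le(1+\varepsilon)\hat x_t+O(K\varepsilon^{-1}\log(2/\varepsilon))$ for all $t$ and all $\varepsilon\in(0,1]$.*

**Proof:** To *box* a set of items of equal size $z$ with *factor* $k$, treat them as unit-demand jobs and apply Theorem 1.1 with capacity $k$. Each maximal busy interval of a machine becomes a new item of size $kz$, called a *box*. By Corollary 2.6, at every time and for every $\delta\in(0,1]$, the total size of the active boxes is at most $1+\delta$ times the total size of the active items, plus $O(kz\,\delta^{-1}\log(2/\delta))$.

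Process the exponents $i$ from the largest one in use down to 0. At stage $i$, for each $k$ permitted with this $i$ in the definition of $Z_K$, box the jobs of rounded size $2^{-i}/k$ with factor $k$. Also box the boxes of size $2^{-i-1}$ with factor 2. Thus stage $i$ performs at most $2K$ boxing operations, all producing boxes of size $2^{-i}$.

Finally, assign each box of size 1 to its own machine. By induction, the active jobs inside a box never exceed its size, so the schedule is feasible. The number of stages is polynomial in the input length, and there are never more than $n$ items.

Fix $t$. Let $X_i$ be the total rounded size of the active jobs boxed directly at stage $i$, and let $Y_i$ be the total size of the active boxes of size $2^{-i}$. With $\delta_i=\frac\varepsilon8\,2^{-i/2}$ we have
$$Y_i\le(1+\delta_i)(X_i+Y_{i+1})+O\big(K2^{-i}\delta_i^{-1}\log(2/\delta_i)\big).$$
Moreover, $\prod_i(1+\delta_i)\le e^{\varepsilon/2}\le1+\varepsilon$, and
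$$\sum_i2^{-i}\delta_i^{-1}\log(2/\delta_i)=\frac8\varepsilon\sum_i2^{-i/2}\Big(\log\frac{16}\varepsilon+\frac i2\Big)=O\big(\varepsilon^{-1}\log(2/\varepsilon)\big).$$
Unrolling the recurrence proves the lemma, since $M_t=Y_0$ and $\hat x_t=\sum_iX_i$. ∎

**Proof of Theorem 1.3:** For (i), take $K=1$, so that sizes are rounded up to powers of two. Then $\hat x_t\le2x_t$, and $\hat x_t=x_t$ if all sizes are already powers of two. The schedule of Lemma 4.1 does not depend on $\varepsilon$. At time $t$ we may therefore use its bound with $\varepsilon=\sqrt{\log(x_t+2)/(x_t+1)}\le1$, which gives (i).

For (ii), we use the weight bound from the analysis of the Harmonic algorithm [9], in the limit of many size classes. It states that if finitely many positive numbers $\rho_j$ sum to at most 1, then
$$\sum_j\frac1{\lfloor1/\rho_j\rfloor}\le\Pi_\infty=1+\frac12+\frac16+\frac1{42}+\cdots.$$

Take $K=\lceil1/\varepsilon\rceil$. If $\rho>1/(2K)$, then $\hat\rho=1/\lfloor1/\rho\rfloor$. Otherwise $\hat\rho\le(1+1/K)\rho$. In both cases, $\hat\rho\le1/\lfloor1/\rho\rfloor+\varepsilon\rho$.

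Summing over the machines of an optimal packing of the jobs active at $t$ gives $\hat x_t\le(\Pi_\infty+\varepsilon)\,\mathrm{bp}_t$. Now apply Lemma 4.1 and rescale $\varepsilon$ by a constant factor. ∎

## 5 Real-time Scheduling: Theorem 1.4

We follow the two-stage method of Khandekar et al., and use their result that real-time scheduling with unbounded capacity can be solved optimally in polynomial time [7, Theorem 3.2].

**Proof of Theorem 1.4:** Fix the start times of the jobs as in an optimal schedule for unbounded capacity. This gives interval jobs with total work $w$, whose union has length $\mathrm{OPT}_\infty$.

For unit demands, apply Theorem 1.1 and integrate the bound of Corollary 2.6 over this union. Outside the union no machine is busy, and $\int x_t\,dt=w/g$. This proves the stated upper bound. For arbitrary demands, use Lemma 4.1 with $K=1$ in the same way, and rescale $\varepsilon$.

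For optimality, fix $g\ge2$. Suppose that every instance of unit-demand interval jobs has a schedule of total busy time at most $(1+\varepsilon)w/g+A\cdot\mathtt{span}$. Let $c=1/250$, and apply Theorem 1.2 with
$$X=L=\frac{c^2}{4\varepsilon^2}\log\frac1\varepsilon .$$
For all sufficiently small $\varepsilon$, this is at least $1/\varepsilon\ge2$. The resulting instance has $w/g\le X\cdot\mathtt{span}$, so
$$A\ \ge\ c\sqrt{X\log X}-\varepsilon X\ \ge\ c\sqrt{X\log(1/\varepsilon)}-\varepsilon X\ =\ \frac{c^2}{4\varepsilon}\log\frac1\varepsilon .\qquad∎$$
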